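# Learning Context-Free Languages with Membership Queries in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Context-free grammars and nondeterministic automata are basic models for classifying strings. Under cryptographic assumptions, neither can be learned efficiently under arbitrary distributions, even with membership queries. We show that both can be learned with membership queries in quasi-polynomial time under the uniform distribution, and under every unknown product distribution. On strings of length $n$, a grammar with $s$ nonterminals is learned to error $\epsilon$ in time $(sn)^{O(\log^3 n)}\epsilon^{-O(\log^2 n)}$. An automaton with $s$ states is learned in time $(sn)^{O(\log n)}\epsilon^{-O(1)}$. We make no assumption about ambiguity and use no information about parse trees. The results also hold when rules carry arbitrary real weights and strings are classified by the score of their best derivation, and they extend to inputs drawn from a given hidden Markov model.

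## 1 Introduction

A context-free grammar describes a set of strings by the rules that derive them. It therefore induces a *classifier*, which labels a string according to whether a derivation exists. For example, the rules

$$O\to 0O0\mid 0O1\mid 1O0\mid 1E1,\qquad E\to 0E0\mid 0E1\mid 1E0\mid 1O1\mid \text{empty}$$

derive from $O$ the strings $y$ of even length $n$ for which $\sum_{i\le n/2}y_iy_{n+1-i}$ is odd. Even this classifier needs exponentially many states in a deterministic automaton, and no parity has correlation above $2^{-n/2}$ with it.

The learning problem is as follows. We are given a finite alphabet $\Sigma$, a length $n\ge2$, a bound $s$ on the size of an unknown classifier $f:\Sigma^n\to\{0,1\}$, and an accuracy $\epsilon\le 1/2$. We may draw strings from an unknown product distribution $\mu$. We may also ask for the value of $f$ on any string, which is called a *membership query*. We *learn* $f$ if, with probability at least $3/4$, we output a circuit $g$ with $\Pr_\mu[g\ne f]\le\epsilon$. Repetition and testing raise the confidence in the usual way.

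We address two questions:

- Can every context-free grammar be learned in quasi-polynomial time, at least when $\mu$ is uniform?
- Can nondeterministic automata be learned without paying the exponential cost of making them deterministic?

Query algorithms are known for deterministic automata [3] and for multiplicity automata [6], which include the unambiguous ones. For general nondeterministic automata, the bounds of [7] depend on the size of the equivalent deterministic automaton. Algorithms for grammars use information about parse trees [20] or apply to special classes of languages [9]. Under product distributions, queries suffice to learn DNF formulas [13] and functions of a few halfspaces [11], and the former result extends to some tree-structured distributions [12].

On the negative side, Angluin and Kharitonov [4] proved that grammars and nondeterministic automata are cryptographically hard to learn with queries under arbitrary distributions. Attias et al. [5] proved conditional hardness for regular expressions, both with queries under arbitrary distributions and without queries under the uniform distribution. This leaves the case of queries together with the uniform distribution, where we know of no earlier quasi-polynomial algorithm for either class.

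We answer both questions affirmatively. Our algorithms assemble a classifier from approximations of its restrictions to fewer positions. The recursion has logarithmic depth, so the main difficulty is to control the error. If each level required the square of the accuracy of the level above, the running time would be exponential.

Section 2 defines the classifiers and describes their structure. Section 3 gives the procedure that assembles restrictions, and Section 4 derives the two learning algorithms from it. Sections 5 and 6 cover applications and extensions, and Section 7 concludes. All theorems are proved in Appendix A.

## 2 Grammar and Automaton Classifiers

**Definition 2.1** *A weighted grammar has $s$ nonterminals, including a start symbol, and rules of the forms $U\to VV'$ and $U\to\sigma$ with $\sigma\in\Sigma$. Each rule has a real weight. The score of a string is the largest total weight of a parse tree for it, or $-\infty$ if it has none. Given a real threshold $\rho$, the grammar classifier is $f(y)=1$ iff the score of $y$ is at least $\rho$.*

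An *automaton classifier* is defined in the same way from a nondeterministic automaton with $s$ states and weighted transitions, with accepting paths in place of parse trees. The transitions may depend on the position. Setting all weights and $\rho$ to zero gives ordinary language membership.

### 2.1 Cutting a Classifier

A *cut* divides the positions into two parts. We write $x$ and $z$ for assignments to these parts and view $f(x,z)$ as a matrix.

**Definition 2.2** *A staircase across a cut is a set $T=\{(x,z):\alpha(x)+\beta(z)\ge0\}$, where $\alpha$ and $\beta$ take values in $\mathbb R\cup\{-\infty\}$.*

The rows of a staircase are nested, since $x$ only shifts a threshold on $\beta(z)$. Chan and Darwiche [8] used this property to compile naive Bayes classifiers into decision diagrams, indexing the possible rows by intervals. A grammar classifier need not be a staircase across any cut. However, every restriction of it is a union of few staircases.

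For a set $W$ of at least two positions, let $\mathcal S(W)$ consist of the sets $S=W\cap I$ such that $I$ is an interval and $|W|/3\le|S|\le2|W|/3$. Each such $S$ defines the cut $(S,W\setminus S)$.

**Theorem 2.1**

*(a) Fix all positions of a grammar classifier outside $W$, where $|W|\ge2$. The positive set of the restriction is a union of at most $sn^2$ staircases, each across a cut in $\mathcal S(W)$.*

*(b) The positive set of an automaton classifier is a union of $s^2$ staircases across the cut between any interval $I$ and its complement. If $I$ consists of adjacent intervals $J,J'$ and the positions outside $I$ are fixed, the positive set of the restriction is a union of $s$ staircases across $(J,J')$.*

### 2.2 Detecting a Staircase

Given a cut and a product distribution, the *cut norm* of a real function $\Gamma$ is

$$\|\Gamma\|=\max_{A,B}\ \mathbb E[\Gamma(x,z)A(x)B(z)],$$

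where $A$ and $B$ take values in $[-1,1]$. The next theorem says that this norm detects staircases with only a logarithmic loss. It is a form of the classical bound on triangular truncation [16].

**Theorem 2.2** *If $|\Gamma|\le1$, $T$ is a staircase and $L$ is a positive integer, then $|\mathbb E[\Gamma 1_T]|\le L\|\Gamma\|+2^{-L}$.*

We also use the following result of Alon and Naor [2]. There are an absolute constant $\kappa\in(0,1]$ and a polynomial-time algorithm that, given a rational matrix $M$, finds sign vectors $a,b$ for which $\sum_{i,j}a_ib_jM_{ij}$ is at least $\kappa$ times its maximum over all sign vectors. We put $C=90/\kappa$. Logarithms are in base 2.

## 3 Assembling a Classifier from Its Slices

Fix a cut and a function $f(x,z)$ to which we have query access. A *slicer* for the $x$ side is a randomized procedure that takes $z$ and returns a circuit approximating $f(\cdot,z)$. Its *error* is the probability that this circuit is wrong at $x$, taken over $x$, $z$ and the randomness of the procedure. Different calls use independent randomness. A slicer for the $z$ side is defined symmetrically.

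We are also given a circuit $c(x,z)\in[0,1]$, which assigns a cost to missing each positive input. For a function $H$ with values in $[0,1]$, define the *residual*

$$\Gamma_H=fc\,(1-H)-(1-f)H. \tag{1}$$

It lies in $[-1,1]$, and changing the value of $f$ at a point changes it there by at most 1.

Algorithm 1 updates $H$ until the residual has small cut norm. This iteration follows the weak regularity method [10, 21], and unequal costs are used as in reliable learning [14]. Predicting a matrix from its rows and columns also underlies the communication-based learners of [15]. What we need here is a guarantee that is *linear* in the error of the slicers, and the constant factor $\kappa$ provides it.

---

**Algorithm 1** FIT$(f,c,\theta)$: returns a circuit $g$, given a cut and a slicer for each side. We take $\operatorname{sgn}0=1$.

Set $N\leftarrow\theta^{-3}$ and $H\leftarrow0$. Repeat at most $\theta^{-2}+1$ times:

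1. Draw $x_1,\dots,x_N$ and $z_1,\dots,z_N$ independently. Compute the matrix $\Gamma_H(x_i,z_j)$ by queries. Apply the Alon–Naor algorithm to it, obtaining $a,b$.
2. Call the slicer on each $z_j$. Let $\Gamma_j(x)$ be $\Gamma_H(x,z_j)$ with the returned circuit in place of $f(x,z_j)$. Put $A(x)=\operatorname{sgn}\sum_j b_j\Gamma_j(x)$.
3. Draw fresh $x'_1,\dots,x'_N$ and call the other slicer on each. Let $\Gamma'_i(z)$ be $\Gamma_H(x'_i,z)$ with the returned circuit in place of $f(x'_i,z)$. Put $B(z)=\operatorname{sgn}\sum_iA(x'_i)\Gamma'_i(z)$.
4. Estimate $\mathbb E[\Gamma_HAB]$ from $N$ fresh labelled inputs. Leave the loop if the estimate is below $2\theta$.
5. Replace $H$ by $H+\theta AB$, clipped to $[0,1]$.

Return the indicator $g$ of $H\ge1/2$.

---

**Theorem 3.1** *Let $\theta\le2^{-10}$ be a power of two. Suppose that the errors of the two slicers sum to at most $e$, and put $\eta=C(e+\theta)\log(1/\theta)$. With expectations taken over both the algorithm and the input:*

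*(a) $\Pr[g=1,f=0]\le2\,\mathbb E[fc]+\eta$.*

*(b) $\mathbb E[c(1-g)1_T]\le\eta$ for every staircase $T$ across the cut on which $f=1$.*

*(c) If $c\equiv1$ and the positive set of $f$ is a union of $K\ge1$ staircases across the cut, then $\Pr[g\ne f]\le K\eta$.*

The form of the output circuit is also important. Let $A_t,B_t$ be the functions built in iteration $t$. Then $H(x,z)$ is a simple function of the bits $A_t(x)$ and $B_t(z)$. In Step 2, we compute $H(x,z_j)$ from the existing wires $A_t(x)$ and the stored constants $B_t(z_j)$, and we treat Step 3 symmetrically. The circuit for $H$ is therefore never duplicated.

Consequently, FIT makes $\theta^{-O(1)}$ slicer calls, and $g$ consists of:

- at most one copy of each returned circuit, applied to $x$ or to $z$ itself;
- $\theta^{-O(1)}$ copies of $c$, each with one side fixed;
- $\theta^{-O(1)}$ further arithmetic operations.

## 4 Learning Grammars and Automata

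### 4.1 Grammars

The staircases in Theorem 2.1(a) lie across different cuts, and we do not know which cut accounts for a given positive input. We therefore run FIT on every cut, using recursive calls as slicers, and take the union of the results. Two observations determine how this is done.

First, one round is not enough. To keep the false positives below $\epsilon$, Theorem 3.1(a) asks for $c$ of order at most $\epsilon$. Part (b) then needs slicer error of order $\epsilon^2$, which we cannot afford. But once most positive inputs are covered, we can set their cost to zero and raise the cost of the others. The same slicers then reduce the uncovered mass again.

Second, the rounds must be few. The cost function contains the previous hypothesis, so each round multiplies the circuit size. Algorithm 2 uses $O(\log n)$ rounds per call. Over the whole recursion, the required accuracy is then only cubed.

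Put $K=sn^2$ and $d=\lceil\log_{3/2}n\rceil$. Let $\gamma$ be the largest power of two satisfying

$$\gamma\le\min\{(\epsilon/4)^{1/d},\ (432\,CK^2d^2)^{-2}\}. \tag{2}$$

---

**Algorithm 2** LEARN$(f',W,k)$: returns a circuit with expected error at most $\gamma^k$ for a restriction $f'$ of $f$ to the positions $W$.

If $|W|=1$, query all values of $f'$ and return its table.

Otherwise, set $G_0\leftarrow0$ and $\theta\leftarrow\gamma^{k+2}$. For $r=0,\dots,k$:

1. Put $\lambda_r=\gamma^{k-r}/(8K(k+1))$ and $c_r=\lambda_r(1-G_r)$.
2. For each $S\in\mathcal S(W)$, let $g_{r,S}$ be the output of FIT$(f',c_r,\theta)$ across $(S,W\setminus S)$. Both slicers run LEARN on the requested restriction with parameter $k+2$.
3. Put $G_{r+1}=G_r\vee\bigvee_Sg_{r,S}$.

Return $G_{k+1}$.

---

**Theorem 4.1** *Under any product distribution, LEARN$(f,\{1,\dots,n\},d)$ learns every grammar classifier with $s$ nonterminals in time*

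$$(sn)^{O(\log^3n)}\,(1/\epsilon)^{O(\log^2n)}\,|\Sigma|^{O(1)}.$$

### 4.2 Automata

For an automaton, a single cut accounts for all positive inputs, so no rounds are needed. We can also avoid solving each restriction from scratch. We arrange the positions in a balanced binary tree of intervals and work upward from the leaves. For each interval $I$, we build one circuit $\Phi_I$ and a slicer whose outputs are small circuits reading the outputs of $\Phi_I$.

At a leaf, $\Phi_I$ outputs the symbol, and the slicer queries all $|\Sigma|$ values. Algorithm 3 treats the other intervals.

---

**Algorithm 3** MERGE$(J,J')$: builds the circuit and slicer for $I=J\cup J'$ from those for $J$ and $J'$.

1. Define a temporary slicer for $I$. Given an assignment $z$ outside $I$, it runs FIT$(f(\cdot,z),1,\theta)$ across $(J,J')$, using the slicers for $J$ and $J'$.
2. Run FIT$(f,1,\theta)$ across $I$ and its complement. On $I$, use the temporary slicer. On the complement, use the slicer that returns a single oracle gate for $f(x,\cdot)$. Let $g$ be the output.
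3. Let $\Phi_I$ compute the bits $A_t(x)$ of this run. Given $z$, the final slicer for $I$ evaluates the bits $B_t(z)$ by queries and returns $g(\cdot,z)$.

---

Neither $\Phi_I$ nor the circuits returned by the final slicer contain oracle gates. The hypothesis is the circuit returned by the slicer of the root on the empty assignment.

**Theorem 4.2** *For a suitable $\theta$, this procedure learns every automaton classifier with $s$ states, under any product distribution, in time*

$$(sn)^{O(\log n)}\,(|\Sigma|/\epsilon)^{O(1)}.$$

## 5 Applications

Several familiar classifiers convert to those of Section 2 with a polynomial increase in size. Each is therefore learnable with queries in quasi-polynomial time under product distributions.

- Arbitrary context-free grammars and nondeterministic pushdown automata convert to Chomsky normal form, so Theorem 4.1 applies.
- A regular expression of length $m$ has a nondeterministic automaton with $m+1$ states. Theorem 4.2 learns it in time $(mn)^{O(\log n)}(|\Sigma|/\epsilon)^{O(1)}$.
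- Taking logarithms of probabilities as weights, we can learn whether the most likely parse in an unknown probabilistic grammar in Chomsky normal form reaches a given probability. The same holds for the most likely path in an unknown hidden Markov model.

The bounds do not depend on the magnitude or precision of the weights. They also require no margin between the scores and the threshold.

## 6 Extending the Framework

**Dependent positions** Suppose that the inputs come from a given hidden Markov model with $m$ states, a fixed start state and rational probabilities. Each step can be driven by a uniform number in $[0,1]$, which determines the next state and symbol. Dividing $[0,1]$ at all cumulative probabilities leaves at most $m^2|\Sigma|$ cells. Thus $y$ is a finite-state function of a string $\xi$ of independent cells.

The map $\xi\mapsto f(y(\xi))$ is a grammar classifier with $sm^2+1$ nonterminals. To see this, annotate each nonterminal with the states at the two ends of its span, and add a start symbol. For an automaton classifier, the product construction uses $sm$ states. We learn this map under the product distribution of $\xi$, obtaining $g$.

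To classify $y$, we sample $\xi$ from its posterior given $y$ by the forward–backward algorithm, and output $g(\xi)$. The pair $(\xi,y)$ has its original distribution, so the error is unchanged. Both learning theorems therefore hold for these inputs, with $s$ replaced by $sm^2+1$ and with a randomized hypothesis.

**Other grammar formalisms** The proof of Theorem 4.1 uses the grammar only through Theorem 2.1(a). It applies whenever each restriction is a union of at most $K$ staircases across an efficiently listable family of at most $K$ balanced cuts, where $K\ge n$. The running time is then $K^{O(\log^3n)}\epsilon^{-O(\log^2n)}|\Sigma|^{O(1)}$. In particular, a node of a binary derivation tree may span any fixed number of intervals.

## 7 Conclusion

We showed that membership queries allow all context-free grammars and all nondeterministic automata to be learned in quasi-polynomial time under product distributions, including their weighted versions. The algorithms rest on a decomposition into staircases and on an assembly procedure whose error is linear in the error of its inputs. Our hypotheses are circuits, and our running times are not polynomial. Whether one can output a small grammar, and whether polynomial time is possible even for automata, remain open.

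## A Proofs

**Proof of Theorem 2.1** (a) Take a nonterminal $U$ and an interval $I$ with $W\cap I\in\mathcal S(W)$. Let $\alpha$ be the best weight of a derivation of $y_I$ from $U$. Let $\beta+\rho$ be the best weight of a derivation, from the start symbol, of the string obtained by replacing $y_I$ with $U$. Once the positions outside $W$ are fixed, $\alpha$ depends only on $W\cap I$ and $\beta$ only on $W\setminus I$. This defines at most $sn^2$ staircases. Each contains only positive inputs, because the two derivations can be joined.

Conversely, take a best parse tree of a positive input. We use the standard separator argument [18]. Starting at the root, move to the child with more leaves in $W$, and stop at the first node with at most $2|W|/3$ such leaves. Every earlier node has at least two leaves and hence two children. The final node has more than $|W|/3$ leaves in $W$. Its label and span give a staircase containing the input.

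(b) Use one staircase for each pair of states at the two ends of $I$. Here $\alpha$ is the best weight of a path through $I$ between these states, and $\beta+\rho$ is the best weight of the rest of an accepting path. For the second statement, use one staircase for each state at the boundary of $J$ and $J'$. Here $\alpha$ and $\beta+\rho$ are the best weights before and after that boundary. □

**Proof of Theorem 2.2** Let $z'$ be an independent copy of $z$, and put $u(x)=\Pr[(x,z')\in T]$. Given $z$, draw $v$ uniformly between $\Pr[\beta(z')>\beta(z)]$ and $\Pr[\beta(z')\ge\beta(z)]$. Then $v$ is uniform on $[0,1]$ and independent of $x$. Since the rows are nested, almost surely $(x,z)\in T$ iff $v<u(x)$.

Write $u$ and $v$ in binary, with $1=0.11\ldots$. Their first $L$ digits agree with probability $2^{-L}$. Outside this event, $1_T=\sum_{l\le L}1_{E_l}$ almost surely, where $E_l$ says that the first $l-1$ digits agree, $u_l=1$ and $v_l=0$. Assign an independent random sign $\sigma(w)$ to every binary word $w$ of length $l-1$. Then

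$$1_{E_l}=\mathbb E_\sigma\big[\sigma(u_{<l})u_l\cdot\sigma(v_{<l})(1-v_l)\big].$$

For fixed $\sigma$, the first factor is a function of $x$ with values in $[-1,1]$. After averaging over $v$ given $z$, the second is such a function of $z$. Hence $|\mathbb E[\Gamma1_{E_l}]|\le\|\Gamma\|$, and summing over $l$ gives the theorem. □

**Proof of Theorem 3.1** We first show that the final $H$ satisfies

$$\mathbb E\,\|\Gamma_H\|\le(14/\kappa)(e+\theta). \tag{3}$$

*Sampling errors.* Consider one iteration, condition on the earlier ones, and write $\Gamma=\Gamma_H$. Let $p,q$ be the distributions of $x,z$. Let $\hat p,\hat q$ be the empirical distributions in Step 1. With $A',B'$ ranging over all functions into $[-1,1]$, define

$$\Delta_1=\max_{A'}\Big|(\mathbb E_{z\sim\hat q}-\mathbb E_{z\sim q})\,\big|\mathbb E_{x\sim p}[\Gamma A']\big|\Big|,$$

$$\Delta_2=\max_{B'}\Big|(\mathbb E_{x\sim\hat p}-\mathbb E_{x\sim p})\,\big|\mathbb E_{z\sim\hat q}[\Gamma B']\big|\Big|.$$

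Symmetrization and the contraction inequality [17] each cost a factor of two. With independent random signs $\sigma_j$, they give

$$\mathbb E\Delta_1\le4\,\mathbb E\max_{A'}\Big|\mathbb E_{x\sim p}\Big[A'(x)\,\frac1N\sum_j\sigma_j\Gamma(x,z_j)\Big]\Big|\le\frac4{\sqrt N},$$

where the last step is Cauchy–Schwarz. The same bound holds for $\Delta_2$, by conditioning on the $z_j$.

For the function $A$ of Step 2, put $t(z)=\mathbb E_{x\sim p}[\Gamma(x,z)A(x)]$ and

$$\Delta_3=\mathbb E_{z\sim q}\Big|t(z)-\frac1N\sum_iA(x'_i)\Gamma(x'_i,z)\Big|.$$

The $x'_i$ are independent of $A$, so $\mathbb E\Delta_3\le1/\sqrt N$. Each $\Delta_i$ thus has mean at most $\theta/2$. Under the stated conditioning, it changes by at most $2/N$ when one sample changes. By the bounded differences inequality [19], it exceeds $\theta$ with probability at most $\exp(-1/(8\theta))$.

Let $e_1$ and $e_2$ be the average errors of the circuits returned in Steps 2 and 3. Each is an average of $N$ independent variables in $[0,1]$ whose mean is the error of the corresponding slicer. By Hoeffding's inequality, each of $e_1$, $e_2$ and the estimate in Step 4 is within $\theta$ of its mean, except with probability $2\exp(-1/(8\theta))$.

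All six bounds therefore hold in all iterations, except with probability at most $12(\theta^{-2}+1)\exp(-1/(8\theta))\le\theta$. Assume that they hold.

*One iteration.* Let $v=N^{-2}\sum_{i,j}a_ib_j\Gamma(x_i,z_j)$. Replacing $q$ by $\hat q$ changes the cut norm by at most $\Delta_1$. Then replacing $p$ by $\hat p$ changes it by at most $\Delta_2$. Hence $v\ge\kappa(\|\Gamma\|-2\theta)$.

We use twice the elementary inequality

$$w\operatorname{sgn}\hat w\ge|w|-2|w-\hat w|. \tag{4}$$

Put $u(x)=\frac1N\sum_jb_j\Gamma(x,z_j)$. This equals $\mathbb E_{\hat q}[\Gamma B']$, where $B'(z)$ is the average of the $b_j$ with $z_j=z$. Since $\mathbb E_{\hat p}|u|\ge v$, we have $\mathbb E_p|u|\ge v-\theta$. The function $\frac1N\sum_jb_j\Gamma_j$ is within $e_1$ of $u$ in $L_1(p)$. So (4) gives $\mathbb E_p[Au]\ge v-\theta-2e_1$.

Next, $\mathbb E_p[Au]=\frac1N\sum_jb_jt(z_j)\le\mathbb E_{\hat q}|t|$. The bound on $\Delta_1$ then gives $\mathbb E_q|t|\ge v-2\theta-2e_1$. The function $\frac1N\sum_iA(x'_i)\Gamma'_i$ is within $\Delta_3+e_2$ of $t$ in $L_1(q)$. Applying (4) again, and using $e_1+e_2\le e+2\theta$, we obtain

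$$\mathbb E[\Gamma AB]=\mathbb E_q[tB]\ge v-4\theta-2e_1-2e_2\ge\kappa\|\Gamma\|-10\theta-2e. \tag{5}$$

*Termination.* Consider the loss $\ell(H)=\mathbb E[fc(1-H)^2+(1-f)H^2]$, which starts at no more than 1. Clipping does not increase it, and

$$\ell(H+\theta AB)\le\ell(H)-2\theta\,\mathbb E[\Gamma_HAB]+\theta^2.$$

An iteration that passes Step 4 has $\mathbb E[\Gamma_HAB]\ge\theta$, so it lowers the loss by at least $\theta^2$. The loop must therefore end at Step 4, with $\mathbb E[\Gamma_HAB]<3\theta$. By (5), $\|\Gamma_H\|\le(13\theta+2e)/\kappa$. When a sampling bound fails we still have $\|\Gamma_H\|\le1$. This proves (3).

*Conclusions.* Put $\nu=\|\Gamma_H\|$, $L=\log(1/\theta)$ and $\omega=L\nu+\theta$. Then $\nu\le\omega$, and (3) gives $6\,\mathbb E\omega\le\eta$. For the following inequalities, fix $H$ and take expectations over the input. Testing (1) against constant functions gives

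$$\mathbb E[(1-f)H]\le\mathbb E[fc(1-H)]+\omega. \tag{6}$$

If $f=1$ on a staircase $T$, Theorem 2.2 gives

$$\mathbb E[c(1-H)1_T]=\mathbb E[\Gamma_H1_T]\le\omega. \tag{7}$$

Since $g\le2H$ and $1-g\le2(1-H)$, averaging (6) and (7) over the algorithm proves (a) and (b). Under the assumptions of (c), summing (7) gives $\mathbb E[f(1-H)]\le K\omega$. Together with (6), this bounds the error by $(4K+2)\omega\le6K\omega$, and averaging proves (c). □

**Proof of Theorem 4.1** A call at depth $l$ has $|W|\le(2/3)^ln$ and $k=d+2l$. A call with $|W|\ge2$ therefore has $l\le d-1$ and $k+2\le3d$.

*Error.* We show by induction on $|W|$ that, for every restriction, the expected error is at most $\gamma^k$. The case $|W|=1$ is exact. Otherwise, each slicer has error at most $\theta=\gamma^{k+2}$ by induction. Conditionally on $G_r$, Theorem 3.1 applies to every call of FIT in round $r$, with

$$\eta=3C(k+2)\gamma^{k+2}\log(1/\gamma).$$

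Using $\log(1/\gamma)\le2\gamma^{-1/2}$ and (2), we get

$$8K^2(k+1)\eta\le432\,CK^2d^2\gamma^{1/2}\cdot\gamma^{k+1}\le\gamma^{k+1}. \tag{8}$$

Let $m_r=\Pr[f'=1,G_r=0]$, taken over the algorithm and the input. An input counted by $m_{r+1}$ lies in one of the at most $K$ staircases of Theorem 2.1(a). If this staircase is across $S$, then $c_r=\lambda_r$ and $g_{r,S}=0$ at that input. Theorem 3.1(b) and (8) give

$$m_{r+1}\le K\eta/\lambda_r\le\gamma^{r+1}.$$

Since $m_0\le1$, we have $m_r\le\gamma^r$ for every $r\le k+1$.

There are at most $K$ cuts. By Theorem 3.1(a) and (8), the probability of a false positive is at most

$$\sum_{r=0}^kK(2\lambda_rm_r+\eta)\le\gamma^k/4+\gamma^k/8.$$

Adding $m_{k+1}\le\gamma^k/2$ completes the induction. At the root, the expected error is at most $\gamma^d\le\epsilon/4$. By Markov's inequality, the error is at most $\epsilon$ with probability at least $3/4$.

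*Time.* Every call has $\theta\ge\gamma^{3d}$, and $n\le K\le1/\gamma$. The numbers in the output circuit have $O(d\log(1/\gamma))$ bits. By the description following Theorem 3.1, there is a $P=\gamma^{-O(d)}$ such that one call of LEARN makes at most $P$ recursive calls and

$$\operatorname{size}(G_{r+1})\le P\,(\operatorname{size}(G_r)+Z_{l+1}).$$

Here $Z_l\ge1$ bounds the size of an output at depth $l$ or greater. There are at most $3d$ rounds, so we may take $Z_l=P^{O(d)}Z_{l+1}$. This gives $Z_0\le P^{O(d^2)}|\Sigma|^{O(1)}$.

There are $P^{O(d)}$ calls in total, and the work within each is polynomial in $P$ and $Z_0$. Samples for any set of positions are obtained by projecting samples of $\mu$. The total time is thus $\gamma^{-O(d^3)}|\Sigma|^{O(1)}$. Finally, (2) gives $1/\gamma\le(sn)^{O(1)}\epsilon^{-1/d}$, and $d=O(\log n)$. □

**Proof of Theorem 4.2** Put $L=\log(1/\theta)$ and $D=\lceil\log n\rceil$. Let $e_I$ be the error of the final slicer for $I$, averaged over its construction. At a leaf, $e_I=0$.

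*Error.* Let $I=J\cup J'$. Fix the constructions for $J$ and $J'$, and an assignment $z$ outside $I$. By Theorem 2.1(b), Theorem 3.1(c) applies to Step 1 with $K=s$. Its bound is linear in the slicer errors, so we may average it over $z$ and the constructions. The temporary slicer therefore has expected error

$$e'\le CsL\,(e_J+e_{J'}+\theta).$$

In Step 2 the other slicer is exact, and Theorem 3.1(c) applies with $K=s^2$. Hence

$$e_I\le Cs^2L(e'+\theta)\le\Lambda(e_J+e_{J'}+\theta),\qquad\Lambda=2C^2s^3L^2.$$

It follows that $e_I+\theta\le2\Lambda(\max\{e_J,e_{J'}\}+\theta)$. The expected error at the root is thus at most $(2\Lambda)^D\theta$. Since $L\le4D\,\theta^{-1/(4D)}$, this is at most $(64C^2s^3D^2)^D\theta^{1/2}$.

Choose $\theta$ as the largest power of two satisfying

$$\theta\le(\epsilon/4)^2(64C^2s^3D^2)^{-2D}.$$

The expected error is then at most $\epsilon/4$, and Markov's inequality gives the learning guarantee.

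*Time.* The final slicer for $I$ uses only stored samples, stored constants and queries. It never calls another slicer. Its running time, and the number of gates it attaches to $\Phi_I$, are bounded by a polynomial in $n$, $|\Sigma|$ and $1/\theta$ that does not depend on the height of $I$.

Because $c\equiv1$, all circuits used in $\Phi_I$ read the same copies of $\Phi_J$ and $\Phi_{J'}$. So $\Phi_I$ consists of these two circuits and polynomially many further gates. There are $n-1$ merges, each using polynomially many slicer calls, circuit evaluations and runs of the Alon–Naor algorithm. The total time is polynomial in $n$, $|\Sigma|$ and $1/\theta$, and $1/\theta\le(sn)^{O(\log n)}\epsilon^{-2}$. □
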